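# Short proofs for box-constrained reformulations of complementarity problems in second-order cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Andreani, Friedlander, Mello and Santos proved that the solutions of a generalized second-order cone complementarity problem correspond to the zeros of two box-constrained merit functions. For the first of these, they also gave conditions, involving the positive definiteness of certain matrices, under which a stationary point yields a solution. We give short, self-contained proofs of all three theorems, degenerate cones included. The equivalence theorems follow from the convexity of the cone and one algebraic identity. The theorem on stationary points follows from two inner products, the second evaluated by Euler's identity for homogeneous functions. One clause of that theorem needs a change of sign, as we show by an example.

**Keywords** Complementarity problems · Second-order cones · Merit functions · Stationary points

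**Mathematics Subject Classification** 90C33 · 90C30

Let $F,G:\mathbb R^n\to\mathbb R^n$ and $1\le p\le n$. The generalized second-order cone complementarity problem GSOCCP$(F,G,\mathcal K)$ asks for a point $x\in\mathbb R^n$ with

$$G(x)\in\mathcal K,\qquad F(x)\in\mathcal K^\circ,\qquad F(x)^TG(x)=0. \tag{1}$$

Here, writing $\bar u=(u_2,\dots,u_p)$,

$$\mathcal K=\{u\in\mathbb R^n\mid u_1\ge\|\bar u\|\},\qquad \mathcal K^\circ=\{v\in\mathbb R^n\mid u^Tv\ge0\ \text{ for all } u\in\mathcal K\}.$$

Both sets are convex cones, and $\mathcal K$ is called degenerate when $p<n$. The weights in the definition of $\mathcal K$ have been scaled to one, as they are in [2].

Let $A=\operatorname{diag}(1,-I_{p-1},0_{n-p})$ and $M=I-A^2$. Thus $A^3=A$, and $M$ projects onto the last $n-p$ coordinates. Put $c_1(u)=u_1$ and $c_2(u)=\frac12u^TAu$. Then

$$\mathcal K=\{u\mid c_1(u)\ge0,\ c_2(u)\ge0\},\qquad \mathcal K^\circ=\{v\in\mathcal K\mid Mv=0\}. \tag{2}$$

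In the second formula, the inclusion $\supseteq$ is the Cauchy–Schwarz inequality. The inclusion $\subseteq$ follows by testing $v$ against $e_1$, $(\|\bar v\|,-\bar v,0)$ and $\pm e_j$ for $j>p$, where $e_j$ is the $j$th unit vector. From (2) we read off

$$e_1\in\mathcal K^\circ,\qquad A\mathcal K\subseteq\mathcal K^\circ\subseteq\mathcal K,\qquad \operatorname{Range}(M)\subseteq\mathcal K. \tag{3}$$

The gradients of the two constraints are $\nabla c_1(u)=e_1$ and $\nabla c_2(u)=Au$. They satisfy Euler's identity

$$u^T\nabla c_i(u)=i\,c_i(u),\qquad i=1,2. \tag{4}$$

Box-constrained reformulations of (1) were introduced by Andreani, Friedlander, Mello and Santos [2], following the treatment of polyhedral cones in [4]. Further variants are tested in [3]. The central result of [2] is the equivalence stated below as Theorem 1. Its proof there expands two quadratic forms, and then obtains multipliers from the Karush–Kuhn–Tucker (KKT) theorem for an auxiliary program, after checking a constraint qualification. The appendix of [2] gives an algebraic construction of a multiplier, by cases on the positions of the two vectors. The theorem on stationary points is proved in [2] with ten further multipliers and two parallel arguments, each ending in a case analysis on coordinates. We know of no other proof of that theorem.

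Two of our ingredients are known. The first is the relation $u_1v=v_1Au$ between complementary vectors, which is standard for the Lorentz cone; see [1] and [5, Lemma 2.2]. We derive it in one display. The second is to multiply the stationarity equation by the residual of the KKT system, as is done in [2]. Related results for KKT systems of variational inequalities appear in [6]. What we add is a common treatment of the two halves of the merit function, and the use of (4) to finish the stationarity argument. After that step the merit function appears as a sum of squares equal to zero, so no analysis of coordinates is needed. No result of the cited papers is assumed.

Section 1 proves the main equivalence, and Section 2 proves its counterpart for the second reformulation. Section 3 deals with stationary points, and Section 4 contains closing remarks. Theorems 1–3 carry the same numbers as in [2].

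## 1 The first reformulation

Omitting the argument $x$ of $F$ and $G$, the merit functions of [2] are

$$f=\|F-\lambda AG-\mu e_1\|^2+(c_2(G)-z)^2+(c_1(G)-y)^2+(\lambda z)^2+(\mu y)^2,$$

$$g=\|G-\xi AF-\nu e_1-M\zeta\|^2+(c_2(F)-w)^2+(c_1(F)-s)^2+\|MF\|^2+(\xi w)^2+(\nu s)^2,$$

where $\zeta\in\mathbb R^n$. With $v_f=(\lambda,\mu,z,y)$ and $v_g=(\xi,\nu,w,s)$, the reformulation is

$$\begin{aligned}\min\ \ &\phi(x,v_f,v_g,\zeta,r)=r\,f(x,v_f)+(1-r)\,g(x,v_g,\zeta),\\ \text{s.t. }\ &0\le r\le1,\qquad v_f,\ v_g\ge0.\end{aligned} \tag{5}$$

Both $f$ and $g$ have the form

$$h=\|\rho\|^2+\|PU\|^2+\sum_{i=1}^2\Big[(c_i(U)-t_i)^2+(m_it_i)^2\Big],\qquad \rho=V-\sum_{i=1}^2m_i\nabla c_i(U)-P\zeta, \tag{6}$$

with multipliers $m\ge0$ and slacks $t\ge0$, according to the following table.

| $h$ | $U$ | $V$ | $P$ | $(m_1,m_2)$ | $(t_1,t_2)$ |
|---|---|---|---|---|---|
| $f$ | $G(x)$ | $F(x)$ | $0$ | $(\mu,\lambda)$ | $(y,z)$ |
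| $g$ | $F(x)$ | $G(x)$ | $M$ | $(\nu,\xi)$ | $(s,w)$ |

**Theorem 1** *A point $x^*$ solves GSOCCP$(F,G,\mathcal K)$ if and only if there are $v_f^*,v_g^*,\zeta^*,r^*$ such that $(x^*,v_f^*,v_g^*,\zeta^*,r^*)$ is a global minimizer of (5) with objective value zero.*

*Proof* Since $\phi\ge0$ on the feasible set, every feasible zero is a global minimizer.

At a feasible zero, $h=0$ in one of the two rows of the table. Then $c_i(U)=t_i\ge0$, so $U\in\mathcal K$. Moreover $PU=0$, $m_it_i=0$ and $\rho=0$. By (3) and (4),

$$V-P\zeta=m_1e_1+m_2AU\in\mathcal K^\circ,\qquad U^TV=m_1t_1+2m_2t_2=0.$$

For $h=f$ this is (1). For $h=g$ we have $F\in\mathcal K$ and $MF=0$, so $F\in\mathcal K^\circ$. Also $G\in\mathcal K^\circ+\operatorname{Range}(M)\subseteq\mathcal K$, and (1) holds again.

Conversely, let $x^*$ solve (1), and put $u=G(x^*)$, $v=F(x^*)$. The vector $d=u_1v-v_1Au$ has $d_1=0$ and $Md=0$. Since $A^2v=v$ and $u^Tv=0$,

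$$\|d\|^2=-d^TAd=-u_1^2\,v^TAv-v_1^2\,u^TAu\le0.$$

Hence

$$u_1v=v_1Au. \tag{7}$$

Choose the slacks $t_i=c_i(U)\ge0$ in both rows, and set to zero all auxiliary variables not specified below.

- If $u_1>0$, take $r=1$ and $\lambda=v_1/u_1\ge0$. Then $v=\lambda Au$ and $2\lambda z=u^Tv=0$, so $\phi=f=0$.
- If $u_1=0$, take $r=0$ and $\zeta=u$. Then $u=M\zeta$ and $Mv=0$, so $\phi=g=0$. □

The proof in [2] distinguishes instead between $u=0$ and $u\ne0$, and in the latter case uses $u_1>0$. That inference requires $p=n$. For $n=3$ and $p=2$, the vectors $u=(0,0,1)$ and $v=(1,1,0)$ are complementary, yet no choice of $v_f$ makes $f$ vanish. Distinguishing cases by $u_1$ covers degenerate cones as well.

## 2 The second reformulation

The second merit function of [2] is

$$\begin{aligned}\Xi(x,\lambda,z,y,w,s)=\tfrac12\Big(&\|\lambda F-(1-\lambda)AG\|^2+(\lambda w)^2+((1-\lambda)z)^2\\ &+(c_2(G)-z)^2+(c_1(G)-y)^2\\ &+(c_2(F)-w)^2+(c_1(F)-s)^2+\|MF\|^2\Big),\end{aligned}$$

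and the associated problem is

$$\min\ \Xi(x,\lambda,z,y,w,s)\quad\text{s.t.}\quad 0\le\lambda\le1,\quad z,y,w,s\ge0. \tag{8}$$

**Theorem 2** *A point $x^*$ solves GSOCCP$(F,G,\mathcal K)$ if and only if there are $\lambda^*,z^*,y^*,w^*,s^*$ such that $(x^*,\lambda^*,z^*,y^*,w^*,s^*)$ is a global minimizer of (8) with objective value zero.*

*Proof* Put $u=G(x^*)$ and $v=F(x^*)$. By (2), nonnegative slacks can make the last five terms of $\Xi$ vanish exactly when $u\in\mathcal K$ and $v\in\mathcal K^\circ$. For such slacks,

$$(u-Av)^T\big(\lambda v-(1-\lambda)Au\big)=u^Tv-2\lambda w-2(1-\lambda)z. \tag{9}$$

Thus $\Xi=0$ implies $u^Tv=0$, and (1) holds.

Conversely, suppose that (1) holds, and choose these slacks. If $u_1+v_1>0$, take $\lambda=u_1/(u_1+v_1)$. Otherwise $v=Au=0$, and we take $\lambda=0$. By (7), $\lambda v=(1-\lambda)Au$. Now (9) shows that the nonnegative numbers $\lambda w$ and $(1-\lambda)z$ have sum zero. Hence $\Xi=0$, which is its least possible value. □

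## 3 Stationary points

In this section $F$ and $G$ are differentiable, and $\nabla F$, $\nabla G$ denote their transposed Jacobians. A feasible point of a box-constrained problem is *stationary* if each partial derivative of the objective is nonnegative where the variable is at its lower bound, nonpositive where it is at its upper bound, and zero otherwise. A matrix $H$, symmetric or not, is *positive definite* if $d^THd>0$ for all $d\ne0$. A hypothesis on one of the matrices $H_f$, $H_g$ below includes the existence of the inverse in its definition.

**Theorem 3** *Suppose that $(x^*,v_f^*,v_g^*,\zeta^*,r^*)$ is stationary for (5), and put*

$$H_f=\nabla G(x^*)^{-1}\nabla F(x^*)-\lambda^*A,\qquad H_g=\nabla F(x^*)^{-1}\nabla G(x^*)-\xi^*A.$$

*(a) If $r^*=1$ and $H_f$ is positive definite, then $x^*$ solves (1).*

*(b) If $r^*=0$ and $H_g$ is positive definite, then $x^*$ solves (1).*

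*(c) If $0<r^*<1$, then $\phi(x^*,v_f^*,v_g^*,\zeta^*,r)$ does not depend on $r$, and one of the following holds, the gradients being evaluated at the stationary point:*

- *(i) $\nabla_xf=\nabla_xg=0$, and $x^*$ solves (1) whenever $H_f$ or $H_g$ is positive definite;*
- *(ii) $(-\nabla_xf,0,\dots,0)$ is a descent direction for $\phi$ at $(x^*,v_f^*,v_g^*,\zeta^*,1)$, and $(-\nabla_xg,0,\dots,0)$ is a descent direction for $\phi$ at $(x^*,v_f^*,v_g^*,\zeta^*,0)$.*

*Proof* We first establish the following claim for the function (6).

*If $(x,m,t,\zeta)$ is stationary for $h$ subject to $m,t\ge0$, and $H=(\nabla U)^{-1}\nabla V-m_2A$ is positive definite there, then $h=0$.*

Put $a_i=c_i(U)-t_i$ and $b_i=\rho^T\nabla c_i(U)$. The equations $\frac12(\nabla U)^{-1}\nabla_xh=0$ and $\nabla_\zeta h=0$ read

$$H\rho+\sum_i a_i\nabla c_i(U)+PU=0,\qquad P\rho=0. \tag{10}$$

Stationarity in $t_i$ and in $m_i$ reads

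$$a_i\le m_i^2t_i\ \ (\text{equality if } t_i>0),\qquad b_i\le m_it_i^2\ \ (\text{equality if } m_i>0). \tag{11}$$

So $a_i$ and $b_i$ are both positive if $m_it_i>0$, and both nonpositive otherwise. The inner product of the first equation in (10) with $\rho$ therefore gives

$$\rho^TH\rho=-\sum_i a_ib_i\le0,$$

whence $\rho=0$. Now take the inner product of the same equation with $U$. Using (4), and $a_it_i=(m_it_i)^2$ from (11), we get

$$0=\sum_i i\,a_i(a_i+t_i)+\|PU\|^2=\sum_i i\,\big[a_i^2+(m_it_i)^2\big]+\|PU\|^2\ge h.$$

This proves the claim.

In case (a) the point is stationary for $f$, and in case (b) it is stationary for $g$. The claim gives $\phi=0$, and Theorem 1 applies.

In case (c), stationarity in $r$ gives $f=g$, so $\phi$ does not depend on $r$. Stationarity in $x$ gives $r^*\nabla_xf+(1-r^*)\nabla_xg=0$, so the two gradients are both zero or both nonzero. If they are nonzero, (ii) holds, because $\phi=f$ at $r=1$ and $\phi=g$ at $r=0$. If they are zero, the point is stationary for both $f$ and $g$, since their other partial derivatives are positive multiples of those of $\phi$. When $H_f$ or $H_g$ is positive definite, the claim gives $f=g=0$, and (i) follows from Theorem 1. □

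In [2] the directions in (c)(ii) are printed without the minus signs. This is evidently a slip, since a gradient is never a descent direction for its own function. The correction is necessary, because positive definiteness alone does not yield a solution when $0<r^*<1$. To see this, take $n=p=2$ and

$$G(x)=x,\qquad F(x)=(4x_1,\ 2-x_2),\qquad x^*=0,\qquad \lambda^*=3,\qquad r^*=\tfrac12,$$

with all other variables zero. Then $f=g=4$ and $\nabla_xf=(0,8)=-\nabla_xg$. Also $\partial\phi/\partial w=2$, and every other partial derivative of $\phi$ vanishes. The point is thus stationary, and $H_f=\operatorname{diag}(1,2)$ is positive definite. Nevertheless $F(x^*)=(0,2)\notin\mathcal K^\circ$.

## 4 Conclusions

We have reproved the three theorems of [2] on its two reformulations, under the original hypotheses and with the sign in Theorem 3(c)(ii) corrected. The multipliers in the equivalence theorems are given by explicit formulas, so neither an auxiliary program nor a constraint qualification is required.

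The proof for stationary points also shows why the nonconvexity of the description (2) does no harm once $H$ is positive definite: the argument needs only the homogeneity of the constraints. The claim in Section 3 holds, with the same two inner products, for any finite family of twice continuously differentiable functions $c_i$ that are positively homogeneous of degrees $k_i>0$. One takes $H=(\nabla U)^{-1}\nabla V-\sum_i m_i\nabla^2c_i(U)$ and replaces the factor $i$ by $k_i$. Every square in $h$ then vanishes as before.

## References

1. Alizadeh, F., Goldfarb, D.: Second-order cone programming. Math. Program. **95**, 3–51 (2003)
2. Andreani, R., Friedlander, A., Mello, M.P., Santos, S.A.: Box-constrained minimization reformulations of complementarity problems in second-order cones. J. Glob. Optim. **40**, 505–527 (2008)
3. Andreani, R., Friedlander, A., Mello, M.P., Santos, S.A.: Generalized second-order complementarity problems: theory and numerical experiments. Research Report 7/2006, IMECC, Unicamp (2006)
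4. Andreani, R., Friedlander, A., Santos, S.A.: On the resolution of the generalized nonlinear complementarity problem. SIAM J. Optim. **12**, 303–321 (2002)
5. Chen, J.-S., Ye, J.J., Zhang, J., Zhou, J.: Exact formula for the second-order tangent set of the second-order cone complementarity set. SIAM J. Optim. **29**, 2986–3011 (2019). Numbering as in arXiv:1906.09976
6. Facchinei, F., Fischer, A., Kanzow, C., Peng, J.-M.: A simply constrained optimization reformulation of KKT systems arising from variational inequalities. Appl. Math. Optim. **40**, 19–37 (1999)
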